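\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Centroid continuation methods and the complexity of following
stiff convex gradient flows in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many evaluations of the objective are needed to follow the projected gradient flow of a linearly constrained convex problem. Let $d$ be the dimension of the feasible set, $L$ the Lipschitz constant of the projected gradient, $T$ the final time and $\kappa=LT$ the stiffness. Let $\epsilon$ be the tolerance, relative to $T$ times the initial speed. For $d\ge3$, small $\epsilon$ and $\epsilon\kappa\ge1$, the deterministic complexity has the order
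\[
 \min\{\sqrt{\kappa/\epsilon},\ d/\epsilon+d\log\kappa\},
\]
up to absolute constants if $\epsilon\log d\le1$, and up to a factor $O(\log d)$ otherwise. The second rate is attained by a new centroid continuation method. It pays for stiffness only once, and then needs $O(d)$ evaluations per time step on average, however stiff the flow is. We count evaluations, not arithmetic. The lower bound also applies to methods that use Hessians and unlimited memory. Finally, for every $\delta>0$, randomized methods need $\Omega_\delta(\epsilon^{-1+\delta}\min\{d,\sqrt{\epsilon\kappa}\})$ evaluations once $\epsilon$ is small enough and $d\ge C_\delta\log(1/\epsilon)$.
\end{abstract}

\section{Introduction}

We study continuation methods for the problem
\begin{align}
 \min_{x\in\R^n} f(x)\quad\text{subject to}\quad Ax=b, \label{PROB}
\end{align}
where $A\in\R^{m\times n}$ has full row rank, so that the feasible set has dimension $d=n-m$. Such a method follows a curve issuing from a feasible point $x_0$ \cite{BB1989,Higham1999}. The basic curve is the projected gradient flow \cite{Tanabe1980}
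\begin{align}
 \frac{dx}{dt}=-P\nabla f(x),\quad x(0)=x_0,\qquad P=I-A^T(AA^T)^{-1}A. \label{PGF}
\end{align}
The main obstacle is stiffness. If $P\nabla f$ has Lipschitz constant $L$, the explicit Euler method is confined to time steps of order $1/L$, even when the curve bends slowly.

Luo, Lv and Sun \cite{LLS2020} meet this obstacle by solving a linear system at every step. Luo, Lv and Xiao \cite{LLX2021} replace that system by a preconditioner built from the last secant pair. Their aim is a method that tracks a trajectory, takes steps unrestricted by stability, and evaluates one gradient per step. They prove that a subsequence of projected gradients tends to zero, but do not bound the tracking error. Their proposal raises a general question: \emph{how much of the cost of stiffness can be removed by carrying information from one time step to the next?} A variable preconditioner may change the curve, so we keep \eqref{PGF} as the target and allow any method of computing it.

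This question depends on the dimension. For a quadratic objective, $d+1$ gradients determine the whole flow. In convex minimization, the guarantees for quasi-Newton methods overtake those for accelerated gradient methods when the number of iterations is large compared with $d$ \cite{JM2023}; see also \cite{MP2026}. A lower bound that hides a new direction for every evaluation says nothing in this range.

We answer the question for convex $f$. Let $\|P\nabla f(x_0)\|\le G$ and $\kappa=LT$. Let $Q(d,\kappa,\epsilon)$ be the least number of evaluations with which a deterministic method can always compute $x(T)$ within distance $\epsilon GT$. For $d\ge3$, $\epsilon\le\epsilon_0$ and $\epsilon\kappa\ge1$, we prove
\begin{align}
 c\min\Big\{\sqrt{\frac{\kappa}{\epsilon}},\ \frac d\epsilon+d\log_+\frac{\kappa}{d^3}\Big\}
 \le Q(d,\kappa,\epsilon)\le
 C\min\Big\{\sqrt{\frac{\kappa}{\epsilon}},\ \frac d\epsilon+d\log\kappa\Big\}, \label{MAIN}
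\end{align}
where $\epsilon_0,c,C$ are positive absolute constants. The two sides agree up to a factor $O(1+\epsilon\log d)$. The result has a positive and a negative part.

Firstly, stiffness can be removed completely from the cost per step. Our centroid continuation method takes $O(1/\epsilon)$ steps with $O(d)$ evaluations each on average, and the term $d\log\kappa$ is paid once for the whole trajectory. The usual analysis of an implicit method with a cutting-plane solver would pay a logarithmic factor at every step. Our bound extends to nonconvex $f$ whose negative curvature is of order $1/T$.

Secondly, no updating formula can do better in the worst case. Over $1/\epsilon$ intervals of length $h=\epsilon T$, every deterministic method needs on average $\Omega(\min\{d,\sqrt{hL}\})$ evaluations per interval, even if it receives Hessians and stores everything. Hence an explicit method with a fixed number of stored vectors is already optimal when $d\ge\sqrt{hL}$. We also prove that randomization can reduce this lower bound by at most a factor $O_\delta(\epsilon^{-\delta})$ when $\epsilon$ is small and $d\ge C_\delta\log(1/\epsilon)$.

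The classical complexity theory of initial value problems fixes the dimension and the Lipschitz constant. For Lipschitz vector fields, it gives the order $\epsilon^{-1}$ for deterministic methods and $\epsilon^{-2/3}$ for randomized ones \cite{HM2008,Kacewicz1984}. Rulla \cite{Rulla1996} and Nochetto, Savar\'e and Verdi \cite{NSV2000} bound the error of the implicit Euler method for convex gradient flows independently of $L$, with exact implicit solves. For linear flows, the square-root dependence on stiffness comes from polynomial approximation \cite{AA2022}. Explicit stabilized methods exploit it for quadratic objectives and their perturbations \cite{EVVZ2021}; see also \cite{AVZ2026}, and \cite{SZ2020} for the difficulties of nonlinear stability. Bubeck and Mikulincer \cite{BM2020} use gradient flows in low dimension to find stationary points, which is a different task. To our knowledge, the joint dependence on $d$, $\kappa$ and $\epsilon$ has not been determined before.

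Our method combines the centre-of-gravity method \cite{Levin1965,Newman1965} with the cutting-plane model of bundle methods \cite{Kiwiel1990}. Gibbs densities are used for convex minimization in \cite{KV2006}, and their means approximate proximal points in \cite{OHF2023}. The lower bounds build on the resisting oracles of Nemirovski and Yudin \cite{NY1983}, on their smoothed and random versions \cite{BGP2017,GN2015}, and on secret sharing from linear codes \cite{CCGHV2007}. The new steps are the comparison of consecutive time steps in Lemma~\ref{LEMTRANS}, and the constructions of Section~4, which reuse the same coordinates at every time step.

Section 2 constructs two continuation methods, and Section 3 analyzes them. Section 4 proves the lower bounds. Section 5 lists what remains open. Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\log_+=\max\{\log,0\}$.

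\section{The continuation methods with affine minorants}

We first fix the computational model. Then we show that affine minorants of $f$ certify the error of a time step. Finally, we give two ways to produce such minorants.

\subsection{The projected gradient flow and its complexity}

Let the columns of $Z$ be an orthonormal basis of the null space of $A$. The substitution $x=x_0+Zz$ turns \eqref{PGF} into the gradient flow of $z\mapsto f(x_0+Zz)$. Conversely, every function on $\R^d$ arises in this way from an objective that is constant in the normal directions. We therefore work with
\begin{align}
 \frac{dx}{dt}=-\nabla f(x),\qquad x(0)=x_0=0\in\R^d. \label{GF}
\end{align}
In the original variables, all points generated by our methods are feasible.

Unless stated otherwise, $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f(0)\|\le G$. The speed of \eqref{GF} is nonincreasing, so $\|x(T)\|\le GT$. A method knows $d,L,G,T$ and $\epsilon$. It adaptively makes \emph{queries}, each returning $f$ and $\nabla f$ at one point, and must output $\hat x$ with
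\begin{align}
 \|\hat x-x(T)\|\le\epsilon GT. \label{TOL}
\end{align}
Rescaling space and time shows that the worst-case number of queries depends only on $d$, $\kappa=LT$ and $\epsilon$.

The lower bounds hold for every \emph{local oracle}. This is an oracle that gives the same answer at a point for any two functions that coincide near that point. It may, for example, return all derivatives that exist there.

\subsection{An error certificate}

Let $h=T/N$. Let $l_0$ be the tangent of $f$ at $x_0$, with slope $p_0=\nabla f(x_0)$. We consider sequences
\begin{align}
 x_k=x_{k-1}-hp_k,\qquad k=1,\dots,N, \label{STEP}
\end{align}
where $p_k$ is the slope of an affine function $l_k\le f$. Define the nonnegative numbers
\begin{gather*}
 a_k=(f-l_k)(x_k),\qquad \bar a_k=(f-l_k)(x_{k-1}),\\
 W_k=(f-l_{k-1})(x_k)+\tfrac h2\|p_k-p_{k-1}\|^2,
\end{gather*}
and note that $a_0=0$. Let $X(t)$ be the piecewise linear curve with $X(kh)=x_k$. The next lemma adapts the a posteriori estimate of \cite{NSV2000} to inexact steps.

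\begin{lemma}\label{LEMCERT}
Every sequence \eqref{STEP} satisfies
\begin{align}
 \sum_{k=1}^N(\bar a_k+W_k)&\le2\sum_{k=1}^Na_k+\tfrac12hG^2, \label{ENERGY}\\
 \max_{0\le t\le T}\|X(t)-x(t)\|^2&\le h\sum_{k=1}^N(a_k+\bar a_k). \label{ERROR}
\end{align}
\end{lemma}

\begin{proof}
From the definitions,
\[
 \bar a_k+(f-l_{k-1})(x_k)-a_{k-1}-a_k=(p_k-p_{k-1})^T(x_k-x_{k-1}).
\]
Substituting \eqref{STEP} gives
\begin{align}
 \bar a_k+W_k=a_{k-1}+a_k+\tfrac h2\big(\|p_{k-1}\|^2-\|p_k\|^2\big), \label{IDENT}
\end{align}
and summation gives \eqref{ENERGY}. On the $k$th time interval, convexity and $l_k\le f$ give
\[
 \frac12\frac{d}{dt}\|X-x\|^2=(\nabla f(x)-p_k)^T(X-x)\le(f-l_k)(X)-(f-l_k)(x)\le(f-l_k)(X).
\]
The last expression is convex in $t$, so its integral is at most $h(a_k+\bar a_k)/2$. This proves \eqref{ERROR}.
\end{proof}

The minorant must be accurate at the very point $x_{k-1}-hp_k$ determined by its own slope. In a stiff problem, accuracy at a nearby point does not imply this. Both steps below meet the requirement exactly.

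\subsection{The centroid step and its updating formula}

We keep a model $F\le f$, which is a maximum of finitely many tangents of $f$. For a parameter $\eta>0$, the trial point at step $k$ is the centroid
\begin{align}
 \bar y=\frac{\int y\,\mathrm e^{-\Phi(y)/\eta}\,dy}{\int\mathrm e^{-\Phi(y)/\eta}\,dy},
 \qquad \Phi(y)=F(y)+\frac{\|y-x_{k-1}\|^2}{2h}. \label{CENT}
\end{align}
Computing it requires no query. We write $\E$ for the expectation under the density proportional to $\mathrm e^{-\Phi/\eta}$.

\begin{lemma}\label{LEMGIBBS}
We have $\E\Phi\le\min\Phi+d\eta$. Moreover, there is an affine function $l\le F$ with slope $(x_{k-1}-\bar y)/h$ such that $l(\bar y)\ge F(\bar y)-d\eta$.
\end{lemma}

\begin{proof}
The function $F$ is Lipschitz and $\Phi$ grows quadratically. Integration by parts therefore gives, for every fixed $z$,
\begin{align}
 \E\nabla\Phi(y)=0,\qquad \E\big[\nabla\Phi(y)^T(y-z)\big]=d\eta. \label{PARTS}
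\end{align}
By convexity, the second identity implies $\E\Phi-\Phi(z)\le d\eta$.

Let $l(u)=\E[F(y)+\nabla F(y)^T(u-y)]$. This is an average of tangents of $F$, so $l\le F$. By the first identity in \eqref{PARTS}, its slope is $(x_{k-1}-\bar y)/h$. The second identity with $z=\bar y$ and Jensen's inequality give
\[
 l(\bar y)=\E F-d\eta+\E\|y-\bar y\|^2/h\ge F(\bar y)-d\eta. \qedhere
\]
\end{proof}

As in a trust-region scheme, we accept the trial point when the actual value is close to the predicted one. After a rejection, we improve the model and leave the time step unchanged. The model is carried over to the next step. Algorithm~\ref{ALG} gives the details. It does not use $L$.

\begin{algorithm}
\caption{The centroid continuation method}\label{ALG}
\begin{algorithmic}[1]
\STATE Given $T$, $G$ and $N$, set $h=T/N$, $\eta=hG^2/(2Nd)$, $F=l_0$ and $k=1$.
\WHILE{$k\le N$}
 \STATE Compute $\bar y$ from \eqref{CENT}. Query $f(\bar y)$ and $\nabla f(\bar y)$.
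 \IF{$f(\bar y)-F(\bar y)\le7d\eta$}
  \STATE Accept: set $x_k=\bar y$ and $k\leftarrow k+1$.
 \ELSE
  \STATE Reject: replace $F(y)$ by $\max\{F(y),\,f(\bar y)+\nabla f(\bar y)^T(y-\bar y)\}$.
 \ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{An explicit step with limited memory}

When $d$ is large, it is cheaper not to build a model. We use instead a standard form of the accelerated gradient method \cite{AT2006,Nesterov1983}.

\begin{lemma}\label{LEMAGD}
Let $\phi$ be convex with an $L$-Lipschitz gradient, and let $w\in\R^d$. With $s=\lceil\sqrt{8hL}\,\rceil$ gradients and a fixed number of stored vectors, one can compute $y$ such that
\begin{align}
 2h\big(\phi(y)-\phi(u)\big)\le\|w-u\|^2-\|y-u\|^2\quad\text{for all }u. \label{EVI}
\end{align}
\end{lemma}

\begin{proof}
Put $\alpha_j=\theta j$ and $\tau_j=\alpha_1+\dots+\alpha_j$, with $\tau_0=0$. Choose $\theta$ so that
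\[
 \sum_{j=1}^s\frac{\alpha_j\tau_j}{\tau_s}=\theta\Big(\frac{s(s+1)}4+\frac{2s+1}6\Big)=h.
\]
Then $\theta\le1/(2L)$, and hence $L\alpha_j^2\le\tau_j$. Starting from $y_0=z_0=w$, compute
\[
 v_j=\frac{\tau_{j-1}y_{j-1}+\alpha_jz_{j-1}}{\tau_j},\quad
 z_j=z_{j-1}-\alpha_j\nabla\phi(v_j),\quad
 y_j=\frac{\tau_{j-1}y_{j-1}+\alpha_jz_j}{\tau_j}.
\]
The quadratic upper bound at $v_j$ and convexity give
\[
 \tau_j\phi(y_j)\le\tau_{j-1}\phi(y_{j-1})+\alpha_j\phi(u)+\alpha_j\nabla\phi(v_j)^T(z_j-u)+\tfrac12\|z_j-z_{j-1}\|^2.
\]
The last two terms sum to $\frac12\|z_{j-1}-u\|^2-\frac12\|z_j-u\|^2$. Thus
\[
 E_j(u)=\tau_j(\phi(y_j)-\phi(u))+\tfrac12\|z_j-u\|^2
\]
is nonincreasing in $j$ for every $u$. With $y=y_s$, we have $E_j(u)\le\frac12\|w-u\|^2$ and $E_j(y)\ge E_s(y)\ge0$. Subtraction gives
\[
 2\tau_j(\phi(y)-\phi(u))+\|z_j-u\|^2-\|z_j-y\|^2\le\|w-u\|^2.
\]
Average these inequalities with the weights $\alpha_j/\tau_s$. The left side is affine in $z_j$, the average of $z_j$ is $y$, and the average of $\tau_j$ is $h$. We obtain \eqref{EVI}.
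\end{proof}

At step $k$, write $y(p)=x_{k-1}-hp$. For a slope $p$, apply Lemma~\ref{LEMAGD} to $\phi(u)=f(u)-p^Tu$ with $w=y(p)$, and write the output as $y(p^\sharp)$. The explicit continuation method is \eqref{STEP} with
\begin{align}
 p^{(0)}=p_{k-1}^\sharp,\qquad p^{(i+1)}=\tfrac12\big(p^{(i)}+(p^{(i)})^\sharp\big)\quad(i=0,1,2,3),\qquad p_k=p^{(4)}. \label{EXPL}
\end{align}

\section{Algorithm Analysis}

We begin with Algorithm~\ref{ALG}. A rejection reduces the mass of $\mathrm e^{-\Phi/\eta}$ by a fixed factor. We then show that moving to the next time step restores, on average, only a factor $\mathrm e^{O(d)}$ of the suitably normalized mass.

We use Gr\"unbaum's inequality in the following form \cite[Lemma 5.12]{LV2007}: under a log-concave probability density, every closed half-space containing the centroid has probability at least $1/\mathrm e$.

\begin{lemma}\label{LEMCUT}
Every rejection multiplies $\int\mathrm e^{-\Phi/\eta}dy$ by at most $7/8$. Each time step ends after finitely many rejections.
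\end{lemma}

\begin{proof}
Let $\Phi^+\ge\Phi$ be the function after the update. On the half-space
\[
 \big(\nabla f(\bar y)+(\bar y-x_{k-1})/h\big)^T(y-\bar y)\ge0,
\]
we have $\Phi^+(y)\ge f(\bar y)+\|\bar y-x_{k-1}\|^2/(2h)>\min\Phi+7d\eta$. By Lemma~\ref{LEMGIBBS} and Markov's inequality, $\Phi\le\min\Phi+6d\eta$ with probability at least $5/6$. Hence $\Phi^+\ge\Phi+\eta$ with probability at least $1/\mathrm e-1/6$. The fraction of mass lost is at least $(1/\mathrm e-1/6)(1-1/\mathrm e)>1/8$. Since $F\le f$, the mass has a positive lower bound during each step.
\end{proof}

Let $F_k$ be the model when $x_k$ is accepted, and let $F_0=l_0$. Let $l_k\le F_k$ be the minorant from Lemma~\ref{LEMGIBBS}. Then \eqref{STEP} holds, and the acceptance test gives $a_k\le8d\eta$. Since $hG^2=2Nd\eta$, inequality \eqref{ENERGY} yields
\begin{align}
 \sum_ka_k\le8Nd\eta,\qquad \sum_k(\bar a_k+W_k)\le17Nd\eta. \label{SUMS}
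\end{align}
For the analysis only, define $\varphi_k=f(x_k)+\|x_k-x_{k-1}\|^2/(2h)$ and
\[
 \Psi_k(F)=\log\int\exp\Big(-\frac1\eta\Big[F(y)+\frac{\|y-x_{k-1}\|^2}{2h}-\varphi_k\Big]\Big)dy.
\]

The next lemma is the central estimate. It says that a convex valley cannot be much wider at the next point than at the current one, provided that the previous point lies in the valley.

\begin{lemma}\label{LEMTRANS}
For $1\le k<N$, we have
\[
 \Psi_{k+1}(F_k)\le\Psi_k(F_k)+d\log2+(\bar a_k+W_{k+1})/\eta.
\]
\end{lemma}

\begin{proof}
Put $U=F_k-l_k$ and $w=x_k-hp_k=2x_k-x_{k-1}$. The function $U$ is convex and nonnegative, and $U(x_{k-1})\le\bar a_k$. Completing the squares gives
\begin{align}
 F_k(y)+\frac{\|y-x_{k-1}\|^2}{2h}-\varphi_k&=U(y)+\frac{\|y-x_k\|^2}{2h}-a_k, \label{SQ1}\\
 F_k(y)+\frac{\|y-x_k\|^2}{2h}-\varphi_{k+1}&=U(y)+\frac{\|y-w\|^2}{2h}-W_{k+1}. \label{SQ2}
\end{align}
Substitute $z=(y+x_{k-1})/2$. Then $y-w=2(z-x_k)$, and
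\[
 U(y)\ge2U(z)-U(x_{k-1})\ge U(z)-\bar a_k.
\]
Consequently,
\[
 \int\mathrm e^{-[U(y)+\|y-w\|^2/(2h)]/\eta}dy\le2^d\,\mathrm e^{\bar a_k/\eta}\int\mathrm e^{-[U(z)+\|z-x_k\|^2/(2h)]/\eta}dz.
\]
The result follows from \eqref{SQ1}, \eqref{SQ2} and $a_k\ge0$.
\end{proof}

\begin{theorem}\label{THMCENT}
Let $f$ be convex with an $L$-Lipschitz gradient, and let $\|\nabla f(0)\|\le G$. For every $N\ge1$, Algorithm~\ref{ALG} satisfies $\|X(t)-x(t)\|\le4hG$ on $[0,T]$ and makes at most
\[
 135Nd+4d\log(1+hL)
\]
queries. In particular, $Q(d,\kappa,\epsilon)\le C\big(d/\epsilon+d\log(1+\epsilon\kappa)\big)$ for $0<\epsilon\le1$.
\end{theorem}

\begin{proof}
By \eqref{ERROR} and \eqref{SUMS}, the squared error is at most $25hNd\eta=12.5h^2G^2$.

Identity \eqref{SQ2} also holds for $k=0$, with $U=0$ and $w=x_0-hp_0$. Hence
\[
 \Psi_1(F_0)=W_1/\eta+\tfrac d2\log(2\pi h\eta).
\]
The function $f(y)+\|y-x_{N-1}\|^2/(2h)$ has an $(L+1/h)$-Lipschitz gradient, and its minimum is at most $\varphi_N$. Since $F_N\le f$, we obtain
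\[
 \Psi_N(F_N)\ge\tfrac d2\log\frac{2\pi h\eta}{1+hL}.
\]
Let $R$ be the total number of rejections. Lemmas~\ref{LEMCUT} and \ref{LEMTRANS} and \eqref{SUMS} give
\[
 R\log\tfrac87\le\sum_{k=1}^N\big(\Psi_k(F_{k-1})-\Psi_k(F_k)\big)\le\tfrac d2\log(1+hL)+(17+\log2)Nd.
\]
Thus $R\le133Nd+4d\log(1+hL)$, and the number of queries is $1+N+R$. For the last assertion, take $N=\lceil4/\epsilon\rceil$.
\end{proof}

The argument tolerates moderate negative curvature.

\begin{corollary}\label{CORNC}
Suppose that $\nabla f$ is $L$-Lipschitz, $\|\nabla f(0)\|\le G$, and $g=f+\frac\nu2\|\cdot\|^2$ is convex for a known $\nu\in[0,L]$. For $0<\epsilon\le1$, the flow \eqref{GF} can be computed within $\epsilon GT$ on $[0,T]$ with
\[
 C_{\nu T}\,d/\epsilon+4d\log(1+2\epsilon\kappa)
\]
queries, where $C_{\nu T}$ depends only on $\nu T$.
\end{corollary}

\begin{proof}
Take $N\ge\nu T$ and $\lambda=1+h\nu\le2$. Apply Algorithm~\ref{ALG} to $g$, with $\lambda x_{k-1}$ in place of $x_{k-1}$ in $\Phi$, $\varphi_k$ and $\Psi_k$. Define $a_k,\bar a_k,W_k$ using $g$. Then $x_k=x_{k-1}-hv_k$, where $v_k=p_k-\nu x_{k-1}$.

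The last term in \eqref{IDENT} becomes $\frac h2(\lambda^2\|v_{k-1}\|^2-\|v_k\|^2)$, where we set $v_0=p_0/\lambda$. Summing with the weights $\lambda^{2-2k}$ gives
\[
 \sum_k(\bar a_k+W_k)\le17\mathrm e^{2\nu T}Nd\eta,\qquad \|v_k\|^2\le17\mathrm e^{2\nu T}G^2.
\]
On the $k$th interval,
\[
 \frac12\frac d{dt}\|X-x\|^2\le(g-l_k)(X)+\nu\|X-x\|^2+\nu h\|v_k\|\,\|X-x\|.
\]
Gronwall's inequality gives $\|X-x\|\le C_{\nu T}hG$.

In Lemma~\ref{LEMTRANS}, we now have $w=x_{k-1}+(1+\lambda)(x_k-x_{k-1})$. The substitution $y=x_{k-1}+(1+\lambda)(z-x_{k-1})$ bounds the increase of $\Psi$ by $d\log3+(2\bar a_k+W_{k+1})/\eta$. The count in Theorem~\ref{THMCENT}, with $2L$ in place of $L$, completes the proof.
\end{proof}

We return to convex $f$ and analyze the explicit method.

\begin{theorem}\label{THMEXPL}
Under the assumptions of Theorem~\ref{THMCENT}, the method \eqref{EXPL} satisfies $\|X(t)-x(t)\|\le hG/\sqrt2$ on $[0,T]$ and makes $1+5N\lceil\sqrt{8hL}\,\rceil$ queries. In particular, $Q(d,\kappa,\epsilon)\le C\sqrt{\kappa/\epsilon}$ when $1/\kappa\le\epsilon\le1$.
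\end{theorem}

\begin{proof}
Let $f^*$ be the convex conjugate of $f$, and take $l_k(u)=p_k^Tu-f^*(p_k)$. Fix $k$ and put
\[
 \Gamma(p)=f(y(p))+f^*(p)-p^Ty(p).
\]
Then $a_k=\Gamma(p_k)$, and $\Gamma(p)-h\|p\|^2$ is convex. Rearranging \eqref{EVI} and taking the supremum over $u$ gives $\Gamma(p^\sharp)\le\frac h2\|p^\sharp-p\|^2$. Therefore
\[
 \Gamma\big(\tfrac12(p+p^\sharp)\big)\le\tfrac12\Gamma(p)+\tfrac12\Gamma(p^\sharp)-\tfrac h4\|p^\sharp-p\|^2\le\tfrac12\Gamma(p).
\]
It follows that $a_k\le\Gamma(p^{(0)})/16<\infty$.

Let $w=y(p_{k-1})$ and $y=y(p^{(0)})$. Inequality \eqref{EVI} with $u=x_k$ gives
\[
 \|y-x_k\|^2\le\|w-x_k\|^2+2h(f-l_{k-1})(x_k)=2hW_k.
\]
Also $\|w-x_k\|^2\le2hW_k$. Thus $\Gamma(p^{(0)})\le\|w-y\|^2/(2h)\le4W_k$, and so $a_k\le W_k/4$. Now \eqref{ENERGY} gives $\sum_k(\bar a_k+2a_k)\le hG^2/2$, and \eqref{ERROR} gives the error bound. Finally, take $N=\lceil1/\epsilon\rceil$.
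\end{proof}

\section{Lower Bounds}

We construct test problems on which every method is slow. They use two smoothing devices. The first is the convex function
\[
 \chi(t)=0\ \ (t\le0),\qquad \chi(t)=t^2/2\ \ (0\le t\le1),\qquad \chi(t)=t-1/2\ \ (t\ge1).
\]
For a closed convex set $K$, the function $\chi(\dist(\cdot,K))$ is the Moreau envelope of the distance. It is convex, and its gradient is $1$-Lipschitz with norm at most $1$.

The second device is the smoothed maximum
\[
 S_\sigma(z)=\max\Big\{\omega^Tz-\tfrac\sigma2\|\omega\|^2:\ \omega\ge0,\ \textstyle\sum_j\omega_j=1\Big\}.
\]
It is convex and nondecreasing, and $\max z-\sigma/2\le S_\sigma(z)\le\max z$. Its gradient is the maximizer $\omega$ and is $(1/\sigma)$-Lipschitz. We have $\omega_j=(z_j-\lambda)_+/\sigma$ for some $\lambda\ge\max z-\sigma$. Hence \emph{an argument smaller than $\max z-\sigma$ can be deleted without changing $S_\sigma$ near $z$}.

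Each problem below has its own values of $G$ and $T$, which is allowed by scale invariance. Unused coordinates are added when necessary to reach the dimension $d$.

\subsection{Embedding a sequence of flows in one flow}

A \emph{program} of length $N$ in $\R^r$ consists of nonnegative convex functions $\beta,\pi_1,\dots,\pi_N$ with $\pi_i\le1+\beta$. Their gradients are $1$-Lipschitz and have norm at most $1$. A \emph{run} starts at $0$ and follows the gradient flows of $\pi_1,\dots,\pi_N$ in turn, for arbitrary nonnegative durations. We require that $\beta=0$ along every run. A \emph{$\tau$-run} is a run whose durations are all at least $\tau$.

The next lemma makes one convex flow execute a program, while each $\pi_i$ is hidden behind a separate search problem. All the search problems share the same $q$ coordinates.

\begin{lemma}\label{LEMEMB}
Let $q\ge1$ be an integer, let $\tau\ge1$, and put $\gamma=40\sqrt{\tau+14}\,N^{3/2}$. From a program and a random key, whose law is independent of the program, one can construct a convex function $f$ on $\R^{1+q+r}$ with the following properties.
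\begin{enumerate}
\item[(i)] For every key, $\|\nabla f(0)\|=320$ and $\nabla f$ is $(C\tau Nq^2)$-Lipschitz. The last $r$ coordinates of $\gamma x(1)$ are the endpoint of a $\tau$-run.
\item[(ii)] Each query opens at most one index $i$, determined by the query point and the key. Near that point, $f$ is determined by $\beta$, the key and, if $i$ is opened, $\pi_i$.
\item[(iii)] For every program, a method making at most $Q$ queries opens at most $12Q/q$ distinct indices in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
The key assigns an independent uniform label to each pair $(i,j)$, where $i\le N$ and $j\le q$. There are $4q$ possible labels. Half are blank, and the others are the pairs $(e,l)\in\{\pm1\}\times\{1,\dots,q\}$. Put $\sigma=1/(2q)$. For $u\in\R^q$, the \emph{cell} $(j,e,l)$ has the value
\[
 z_{j,e,l}(u)=7-\sigma l-e\sqrt q\,u_j.
\]
This cell is \emph{present} at index $i$ if $(i,j)$ has the label $(e,l)$. For $w\in\R^r$, define
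\begin{align*}
 \psi_i(u,w)&=S_\sigma\big(\pi_i(w),\ 2\beta(w)-1,\ \text{the values of the cells present at }i\big),\\
 \hat\beta(u,w)&=2\beta(w)+\chi\big(\dist(\sqrt q\,u,[-7,7]^q)\big).
\end{align*}
These functions are convex. Their gradients are $Cq^2$-Lipschitz and have norm at most $C\sqrt q$. Moreover, $-1/4\le\psi_i\le15+\hat\beta$.

Write $x=(s,v)$ with $s\in\R$, and set $(u,w)=\gamma v$. With $\vartheta(t)=3-80t^2$, define
\begin{align}
 f(x)=80(s-2)^2+\frac1{N^2}\Big[\hat\beta+\sum_{i=1}^N\chi\big(\psi_i-\hat\beta+\vartheta(Ns-i+\tfrac12)\big)\Big]. \label{HARD}
\end{align}
The $i$th summand vanishes when $|Ns-i+\frac12|\ge0.48$. Thus its support lies strictly inside the slab $i-1\le Ns\le i$.

(i) The map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in both arguments. On the $i$th slab, $N^2f$ is this map applied to
\[
 \hat\beta+80N^2(s-2)^2\quad\text{and}\quad\psi_i+\vartheta(Ns-i+\tfrac12)+80N^2(s-2)^2.
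\]
Both functions are convex. Hence $f$ is locally convex everywhere, and therefore convex. The bracket in \eqref{HARD} has a $Cq^2$-Lipschitz gradient in the variables $(Ns,u,w)$. Since $\gamma\ge N$, the Lipschitz constant of $\nabla f$ is at most $160+Cq^2\gamma^2/N^2\le C\tau Nq^2$. At the origin, only the first term of \eqref{HARD} contributes to the gradient.

We construct the trajectory slab by slab, at first omitting $\hat\beta$ and the argument $2\beta-1$. For $0\le s\le1$, we have
\[
 ds/dt=160(2-s)-\chi'\vartheta'/N\in[80,400].
\]
Thus all slabs are crossed before the time $1$, and afterwards $v$ is constant. In slab $i$, the pair $(u,w)$ moves with velocity $-(\gamma/N)^2\chi'\nabla\psi_i$. We have $\chi'=1$ while $|Ns-i+\frac12|\le1/8$, which lasts at least $1/(1600N)$. Hence $(u,w)$ follows the gradient flow of $\psi_i$ for a duration of at least $\gamma^2/(1600N^3)=\tau+14$.

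Consider this flow of $\psi_i$. Let $\omega_j$ be the weight of a present cell $(j,e,l)$ in $\nabla S_\sigma$. Then $e\sqrt q\,u_j$ increases at the rate $q\omega_j$. The weight is positive only if the cell value exceeds $-\sigma$, which implies $e\sqrt q\,u_j<7$. So $\sqrt q\,u$ stays in $[-7,7]^q$, and the integral of $\omega_j$ is at most $14/q$. The weights sum to one, so the integral of the weight of $\pi_i$ is at least $\tau$.

It follows that $w$ performs a $\tau$-run, along which $\beta=0$. On the constructed curve, the argument $2\beta-1$ can therefore be deleted, and $\hat\beta$ vanishes together with its gradient. The curve thus solves \eqref{GF}, and uniqueness proves (i).

(ii) We say that a query with $i-1\le Ns<i$ \emph{opens} $i$ if all cells present at $i$ have values at most $5$. Suppose that it does not open $i$. If $\beta<3$, then $\pi_i<4$, while some cell value exceeds $5$. If $\beta\ge3$, then $2\beta-1\ge\pi_i+1$. In both cases $\pi_i$ can be deleted from $\psi_i$ near the query point.

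(iii) Fix the program and the random choices of the method. We reveal the key through \emph{tests}, each asking whether one cell is present at one index. A pair $(i,j)$ is \emph{found} when a test on it succeeds. Only untested cells of unfound pairs are eligible for a test. Conditionally on the past, every test succeeds with probability between $1/(4q)$ and $1/(2q)$.

For a query in slab $i$, test the eligible cells of index $i$ in decreasing order of value, until one succeeds or none is left. If the successful cell has the value $z$, also test the eligible cells with values in $[z-\sigma,z]$. There are at most $4q$ of these. Any present cell still undiscovered can be deleted from $\psi_i$, so the tests determine the oracle's answer. The expected number of tests is at most $8q$ per query. In total, we expect at most $8qQ$ tests and at most $4Q$ successes.

Suppose that the query opens $i$. For each $j$, at least $q$ cells $(j,e,l)$ have $eu_j\le0$, and hence values above $5$. No success at this query can precede them in the order. Thus each pair $(i,j)$ has been found or has been tested at least $q$ times. Consequently,
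\[
 q^2\cdot\#\{\text{opened indices}\}\le\#\{\text{tests}\}+q\cdot\#\{\text{successes}\}.
\]
The right side has expectation at most $12qQ$.
\end{proof}

\subsection{The deterministic complexity}

We first bound the cost that recurs at every time step.

\begin{lemma}\label{LEMSTEP}
There is $\epsilon_0>0$ such that, for $d\ge3$, $\epsilon\le\epsilon_0$ and $\epsilon\kappa\ge1$,
\[
 Q(d,\kappa,\epsilon)\ge c\,\epsilon^{-1}\min\{d,\sqrt{\epsilon\kappa}\}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LEMEMB} with $r=\tau=1$, $q=\min\{d-2,\lfloor\sqrt{\epsilon\kappa}\rfloor\}$ and $N=\lfloor c_1/\epsilon\rfloor$. For a small absolute constant $c_1$, the Lipschitz constant is at most $\kappa$, and $1/(465N)>640\epsilon$. Use the programs
\[
 \beta(w)=\chi(-w/\sqrt N),\qquad \pi_i(w)=\xi_i\,\chi(1-w/\sqrt N),\qquad \xi_i\in\{0,1\}.
\]
Their runs stay in $[0,\sqrt N]$. When $\xi_i=1$, the difference $\sqrt N-w$ decays at the rate $1/N$.

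Suppose that a deterministic method makes at most $Nq/24$ queries. For the program $\xi=0$, there is a key for which it opens at most $N/2$ indices. Keep this key and set $\xi_i=1$ at all unopened indices. The answers, and hence the output, do not change.

The first program ends at $w=0$. The second ends at $w\ge(1-\mathrm e^{-1/2})\sqrt N>\sqrt N/3$. The two points $x(1)$ are therefore at least $\sqrt N/(3\gamma)>1/(465N)$ apart. Since $GT=320$, the output violates \eqref{TOL} for one of them.
\end{proof}

Next we show that the one-time logarithmic cost is necessary, even though the initial gradient is small.

\begin{lemma}\label{LEMLOG}
Let $d\ge3$ and $\epsilon<1/8000$. If $R\ge1$ is an integer and $\kappa\ge Cd^3\,1024^R$, then $Q(d,\kappa,\epsilon)>(d-2)R$.
\end{lemma}

\begin{proof}
Put $q=d-2$ and $K=qR$, and write $x=(\xi,s,u)\in\R\times\R\times\R^q$. Consider a deterministic method making $K$ queries. Divide them into rounds $r=0,\dots,R-1$ of $q$ queries each. Set
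\[
 \rho_r=4^{-r}/\sqrt q,\qquad \Lambda_r=6\sqrt q\,16^R4^{-r},\qquad \theta^0=0\in\R^q.
\]
Suppose that query $t$ belongs to round $r$ and is made at $(\xi,s,u)$. Among the coordinates unused in this round, choose $j$ maximizing $|u_j-s\theta^r_j|$. Choose $\theta_j^{r+1}=\theta_j^r\pm\rho_r$ so that
\[
 |u_j-s\theta_j^{r+1}|=|u_j-s\theta_j^r|+\rho_r|s|.
\]
With this choice, define the function
\[
 g_t(s,u)=\Lambda_r\big(|u_j-s\theta_j^{r+1}|-\rho_rs/2\big),
\]
which is the maximum of two linear functions $g_t^\pm$. Let $\psi^0$ be $S_{1/(2K)}$ applied to all the functions $g_t^\pm-t/K$. Let $\psi^1$ be the same with the additional constant argument $-2$. The two test problems are
\[
 f^e(x)=\tfrac12(\xi-5)^2+\chi\big(\xi+\psi^e(s,u)\big),\qquad e=0,1.
\]
They are convex, and $\|\nabla f^e(0)\|=5$ because $\psi^e(0)<0$. Their gradients have Lipschitz constants at most $CK^2\Lambda_0^2\le Cd^3\,1024^R$. We take $T=400$.

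We check that the answer to query $t$ is determined by $g_1,\dots,g_t$ and is the same for both problems. At the query point, let $\Delta=\|u-s\theta^{r+1}\|_\infty\ge\rho_r|s|$. By the choice of $j$, this norm is attained at a coordinate already used in the round. Thus
\[
 \max_{i\le t}g_i\ge\Lambda_r(\Delta-\rho_rs/2)\ge\Lambda_r\Delta/2\ge0.
\]
Later functions of the same round are at most $\Lambda_r(\Delta-\rho_rs/2)$. Those of later rounds are at most
\[
 \tfrac14\Lambda_r\big(\Delta+\rho_r|s|/3+\rho_r|s|/8\big)\le\Lambda_r\Delta/2.
\]
After the offsets are subtracted, all later arguments lie at least $1/K$ below the maximum. The maximum is at least $-1$. Hence the later arguments and the constant $-2$ can be deleted near the query point. The construction is therefore consistent, and the method gives the same output for $f^0$ and $f^1$.

For $f^1$, we have $\psi^1\ge-3$. Thus $d\xi/dt=4-\xi$ whenever $\xi\ge4$, and so $\xi(T)\le4$.

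For $f^0$ and $s\ge0$, we have $g_t(s,s\theta^R)\le-\Lambda_r\rho_rs/6\le-s$. The point $y=(5,5,5\theta^R)$ therefore satisfies $f^0(y)=0$. Also $\|y\|^2<100$, since $\|\theta^R\|\le4/3$. Integrating $\frac12\frac d{dt}\|x-y\|^2\le-f^0(x)$ gives $f^0(x(T))\le1/8$. Hence $\xi(T)\ge9/2$.

The two endpoints are at least $1/2>2\epsilon GT$ apart, so the method fails on one of the problems.
\end{proof}

\begin{theorem}\label{THMMAIN}
There are positive absolute constants $\epsilon_0,c,C$ such that \eqref{MAIN} holds whenever $d\ge3$, $0<\epsilon\le\epsilon_0$ and $\epsilon\kappa\ge1$. The lower bound holds for every local oracle. The two sides have the same order if $\epsilon\log d\le1$, or $\epsilon\kappa\le d^2$, or $\kappa\ge d^4$. Their ratio is always $O(1+\epsilon\log d)$.
\end{theorem}

\begin{proof}
Theorems~\ref{THMCENT} and \ref{THMEXPL} give the upper bound. If $\epsilon\kappa\le d^2$, Lemma~\ref{LEMSTEP} gives $Q\ge c\sqrt{\kappa/\epsilon}$. Otherwise it gives $Q\ge cd/\epsilon$, while Lemma~\ref{LEMLOG} gives $Q\ge cd\log_+(\kappa/d^3)-Cd$. A weighted average of these two inequalities proves the lower bound. The remaining assertions follow from $\log\kappa\le\log_+(\kappa/d^3)+3\log d$.
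\end{proof}

\begin{remark}
The methods of \cite{LLS2020,LLX2021} use a bounded number of local queries per iteration. Theorem~\ref{THMMAIN} therefore bounds from below the number of iterations of any variant of them that guarantees \eqref{TOL}, whatever its preconditioner or time-stepping rule.
\end{remark}

\subsection{Randomized methods}

The endpoint in Lemma~\ref{LEMSTEP} is governed by a sum over the indices, which a randomized method could estimate by sampling. To prevent this, we let the flow decode a bit that has been shared recursively among the time steps.

\begin{theorem}\label{THMRAN}
For every $\delta\in(0,1)$, there are $\epsilon_\delta,c_\delta,C_\delta>0$ with the following property. Let $\epsilon\le\epsilon_\delta$, $\epsilon\kappa\ge1$ and $d\ge C_\delta\log(1/\epsilon)$. Suppose that a randomized method makes at most $Q$ queries to a local oracle and satisfies \eqref{TOL} with probability at least $2/3$ on every convex problem of Section~2.1. Then
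\[
 Q\ge c_\delta\,\epsilon^{-1+\delta}\min\{d,\sqrt{\epsilon\kappa}\}.
\]
\end{theorem}

\begin{proof}
(i) \emph{Sharing a bit.} Let $B\ge70$ be a multiple of $10$. A Hamming ball of radius $B/10$ in $\{0,1\}^B$ has at most $2^{0.47B}<2^{B/2}$ points. By adjoining vectors greedily, we obtain a binary linear code of dimension $B/2$ and minimum distance greater than $B/10$. On its dual code, any $B/10$ coordinates are uniformly distributed. The balls around the dual code do not cover the cube, so some coset of the dual code is farther than $B/10$ from it.

Writing these two sets with signs, we get $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^B$. Any $B/10$ coordinates are uniform on either set, and
\begin{align}
 \|v-v'\|^2\ge2B/5\qquad(v\in\mathcal C_+,\ v'\in\mathcal C_-). \label{CODE}
\end{align}

Take the complete $B$-ary tree of height $D$, with the leaves at height $0$. Give the root a uniform sign. A node with the sign $e$ gives its children the entries of an independent uniform vector of $\mathcal C_e$.

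The signs of any set of fewer than $(B/10)^D$ leaves are jointly independent of the root. This is trivial for $D=0$. For $D\ge1$, fewer than $B/10$ subtrees of the root contain $(B/10)^{D-1}$ or more of these leaves. The top signs of those subtrees are uniform, whatever the root is. By induction, the leaves chosen in each other subtree are independent of its top sign. This proves the claim. It also covers adaptive reading of fewer than $(B/10)^D$ leaves, since each possible transcript specifies the signs of a fixed set of leaves.

(ii) \emph{Decoding by projections.} Let $w$ consist of the blocks $w^{(0)},\dots,w^{(D-1)}\in\R^B$ and $w^{(D)}\in\R$, so that $r=BD+1$. The \emph{slot} of the root is $w^{(D)}$. The slot of an $i$th child at height $j$ is $w_i^{(j)}$. Put $\rho_j=(\sqrt B/8)^j$ and
\[
 K_j=\operatorname{conv}\{(\rho_{j-1}v/2,\ \rho_je):\ e=\pm1,\ v\in\mathcal C_e\}\subset\R^{B+1}.
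\]
For $v\in\mathcal C_e$, the projection of $(\rho_{j-1}v,0)$ onto $K_j$ is $(\rho_{j-1}v/2,\rho_je)$. Indeed, the optimality condition against the generator $(\rho_{j-1}v'/2,\rho_je')$ reads
\[
 \rho_j^2(1-ee')\le\rho_{j-1}^2\|v-v'\|^2/8,
\]
and this follows from \eqref{CODE}.

Start at $w=0$ and traverse the tree depth first, processing each node after its children.
\begin{itemize}
\item At a leaf with the sign $e$, project onto the hyperplane where its slot equals $e$.
\item At a node of height $j\ge1$, first project onto the hyperplane where its slot is zero. Then project the pair formed by $w^{(j-1)}$ and its slot onto $K_j$.
\end{itemize}
By induction, a node of height $j$ and sign $e$ leaves the value $\rho_je$ in its slot. There are at most $3B^D$ projections, and only those at the leaves depend on the signs. Each projection preserves the box $\mathcal B=\{w:\|w^{(j)}\|_\infty\le\rho_j\text{ for all }j\}$. A projection at height $j$ moves a point of $\mathcal B$ by at most $2\sqrt{65}\,\rho_j\le17\rho_j$.

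(iii) \emph{The program.} Let $\beta=\chi(\dist(\cdot,\mathcal B))$. Replace a projection at height $j$, onto the set $K\subset\R^r$, by $\lceil(34\rho_j)^2\rceil$ copies of
\[
 \pi(w)=\chi\big(\dist(w,K)/(34\rho_j)\big).
\]
We have $\pi\le\frac12+\dist(\cdot,\mathcal B)\le1+\beta$. In $\mathcal B$, the flow of $\pi$ moves straight towards the projection, and the distance to it decays at the rate $(34\rho_j)^{-2}$. Thus all runs stay in $\mathcal B$, and we have a program. Its length satisfies
\[
 N\le C\sum_{j=0}^DB^{D-j}\rho_j^2\le CB^D.
\]
In a $\tau$-run, each projection is executed with an error of at most $17\rho_D\mathrm e^{-\tau}$. Projections are nonexpansive, so these errors add. With $\tau=\log(102B^D)$, the final value of $w^{(D)}$ is within $\rho_D/2$ of $\rho_D$ times the sign of the root.

(iv) \emph{The query bound.} Let $D$ be the largest integer with $(16B)^D\le1/\epsilon$. Apply Lemma~\ref{LEMEMB} with $q=\min\{\lfloor d/2\rfloor,\lfloor\sqrt{\epsilon\kappa}\rfloor\}$. The dimension suffices if $d\ge2BD+4$. For fixed $B$ and small $\epsilon$, we have $2^D\ge C\tau$. The Lipschitz constant is then at most
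\[
 C\tau B^Dq^2\le q^2/\epsilon\le\kappa.
\]
The coordinate of $x(1)$ corresponding to $w^{(D)}$ has the sign of the root, and its absolute value is at least
\[
 \rho_D/(2\gamma)\ge c\,(8B)^{-D}/\sqrt\tau>320\epsilon.
\]
Hence the method determines the sign of the root with probability at least $2/3$.

Simulate the method with a random key, reading the sign of a leaf only when one of its indices is opened. By Lemma~\ref{LEMEMB}, the expected number of leaves read is at most $12Q/q$. If this number would reach $(B/10)^D$, stop and guess. By part (i), the stopped simulation is correct with probability exactly $1/2$. Markov's inequality gives
\[
 \frac23-\frac{12Q}{q(B/10)^D}\le\frac12,\qquad\text{that is,}\qquad Q\ge\frac q{72}\Big(\frac B{10}\Big)^D.
\]
Finally, choose $B$, depending only on $\delta$, so that $B/10\ge(16B)^{1-\delta}$. Then $(B/10)^D\ge(16B\epsilon)^{-1+\delta}$, and the theorem follows.
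\end{proof}

When $\log\kappa\le1/\epsilon$, this lower bound is within a factor $O_\delta(\epsilon^{-\delta})$ of the deterministic upper bound.

\section{Conclusion and Future Work}

We have identified two regimes for following a stiff convex projected gradient flow with time steps $h=\epsilon T$. If $hL\le d^2$, the explicit method with $O(\sqrt{hL})$ gradients per step is optimal among deterministic methods, and stored curvature information gives no gain in the worst case. If $hL>d^2$, the centroid continuation method needs $O(d)$ queries per step on average, plus a one-time logarithmic cost. It is optimal up to the factor $O(1+\epsilon\log d)$.

Three questions remain. Firstly, that factor is still open when $d^2/\epsilon<\kappa<d^4$ and $\epsilon\log d$ is large. Secondly, Theorem~\ref{THMRAN} does not cover dimensions below the order of $\log(1/\epsilon)$. We do not know whether the nonstiff randomized exponent $2/3$ survives there for very stiff flows. Thirdly, Algorithm~\ref{ALG} stores all its cuts and computes exact centroids, so we do not claim that it is fast in practice. It would be useful to obtain its query bound with one $d\times d$ matrix and inexpensive updates, as in a quasi-Newton method.

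\end{document}
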